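# Distribution-Free Bounds on the Number of Missing Extremes: What Can Be Certified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a nonrandom but unknown number $m$ of the largest values is removed from an iid sample, leaving $N$ observations. Existing methods infer $m$ from a model for the tail. We show that $m$ has a nontrivial upper confidence bound that is valid in finite samples for every distribution. It is obtained by removing further extremes artificially and checking that an estimator notices. Let the confidence level be $1-p$ and let $2\Phi(z)-1=p$. If the distribution lies in a max-domain of attraction with extreme value index other than $-1$, and at most $m$ values are missing with $1\ll m\ll\sqrt N$, the bound is asymptotically at most $m^2/(4z^2)$, up to a factor arbitrarily close to one. No valid bound can guarantee a smaller constant, finiteness cannot be guaranteed beyond $m\approx2z\sqrt N$, and no nontrivial lower confidence bound exists. We also find the optimal asymptotic error probability when only an intermediate stretch of the Hill plot, longer than $m$, is used. It is a wrapped normal probability.

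## 1 Introduction

Let $X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of an iid sample from a distribution $F$ on $(0,\infty)$, and suppose that we observe only
$$Y_i=X_{(m+i)},\qquad i=1,\dots,N,\qquad N=n-m. \tag{1}$$
The number $m$ is nonrandom and unknown. We write $P_{F,m}$ for the law of the $N$ observations.

When $\bar F=1-F$ is regularly varying with tail index $\alpha$, the missing values leave a trace in the Hill plot
$$H_N(j)=\frac1j\sum_{i=1}^j\log\frac{Y_i}{Y_{j+1}}.$$
Zou, Davis and Samorodnitsky [15] take $m=\lfloor\delta k_n\rfloor$ and $j=\lfloor\theta k_n\rfloor$ for an intermediate sequence $k_n$. Under a second-order condition they prove that the plot follows the curve $\alpha^{-1}\{1-(\delta/\theta)\log(1+\theta/\delta)\}$ with Gaussian fluctuations, and they use this to estimate $\delta$ and $\alpha$. They also suggest an informal check: delete more extremes by hand and see whether the estimated number missing rises accordingly. We ask how much of this inference survives when no assumption is made on $F$.

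One might expect that none does. Take a sample that looks like a complete Pareto sample. A skeptic can claim that $F$ has a distant second component, which produced $M$ values, and that exactly those were removed. But the number of values from that component is binomial, and its standard deviation is about
$$\sigma(M)=\Big(\frac{MN}{M+N}\Big)^{1/2},\qquad \sigma(\infty)=\sqrt N. \tag{2}$$
The skeptic therefore needs a coincidence of probability of order $1/\sigma(M)$. Our main inequality shows that, against the artificial removal check, no choice of $F$ can avoid such a coincidence.

Fix $p\in(0,1)$. A statistic $B$ with values in $\{0,1,\dots,\infty\}$ is a *distribution-free upper bound* if
$$P_{F,m}(B<m)\le p\qquad\text{for all }F\text{ and all }m\ge0. \tag{3}$$
Let $\Phi$ be the standard normal distribution function and define $z$ by $2\Phi(z)-1=p$. We prove the following.

1. Every estimator of $m$ based on the top observations yields a distribution-free upper bound (Theorems 2.1 and 3.1).
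2. Suppose that $F$ is in a max-domain of attraction with extreme value index other than $-1$, and that at most $m\to\infty$ values are missing. For each $c>1/(2z)$, an explicit bound satisfies $\sigma(B)\le cm$ with probability tending to one. For $c<1/(2z)$, and for any $F$, no distribution-free bound can guarantee $\sigma(B)<\min(cm,\sqrt N)$ (Theorems 3.1 and 4.1).
3. Suppose that a procedure uses only the Hill plot of the top $k=o(N)$ observations, with $\liminf k/m>1$. Require it to accept, asymptotically, all heavy-tailed samples with at most $m\to\infty$ values missing. Its optimal worst-case probability of accepting a sample with $M\to\infty$ values missing is the probability that a $N(0,\sigma^2(M))$ variable lies within $m/2$ of a multiple of $m+k$ (Theorem 4.2).

At 95% confidence, the second statement says that the best guarantee is $B\approx63.6\,m^2$ for $1\ll m\ll\sqrt N$, and that the threshold for finiteness is $m\approx0.125\sqrt N$.

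The closest work after [15] is that of Xu, Davis and Samorodnitsky [14] and of Beirlant, Bladt, Maribe and Verster [3]. Both develop likelihood estimators of $m$ and their asymptotic theory for Pareto-type tails. Estimating a sample size from censored data with a known or parametric distribution is an older subject; see Johnson [8]. We know of no earlier bound on $m$ that is valid for all $F$. The truncation models of [1, 4] remove all values above a threshold, and the difference from Eq. (1) turns out to be essential.

Lower bounds obtained by moving mass far away go back to Bahadur and Savage [2]. One-sided nonparametric inference was studied by Donoho [7]. For the number of unseen species, only lower confidence limits are informative (Mao and Lindsay [10]), whereas here only upper limits are.

Section 2 states the inequality for artificial removal. Section 3 builds the confidence bound, Section 4 gives the matching lower bounds, and Section 5 describes some consequences. The Appendix contains the proofs.

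## 2 An Inequality for Artificial Removal

Fix integers $K,\ell\ge1$ with $k:=K+\ell\le N$. Let $D$ be any measurable function of $\ell$ ordered values, thought of as an estimator of the number of values missing above them. After $j$ further values have been removed it reports
$$D_j=D(Y_{j+1},\dots,Y_{j+\ell}),\qquad 0\le j\le K.$$
A sensible estimator should then report at least $j$. Define
$$V=\min\{v\in\{1,\dots,K\}:\ D_0<v\ \text{ and }\ D_j\ge j\text{ for all }v\le j\le K\}, \tag{4}$$
with $\min\emptyset=\infty$. For $r\le K$, the event $\{V\le r\}$ says that fewer than $r$ values appear to be missing and that every artificial removal of between $r$ and $K$ values is noticed.

For $M\ge0$, let $T$ be $N+M-k+1$ times a $\mathrm{Beta}(M+1,N-k+1)$ variable, and put
$$Q_M(r)=\sup_xP(x\le T\le x+r),\qquad p_M(r)=\frac{r+KQ_M(r)}{r+K}.$$
With $Z$ standard normal, let
$$\Psi(r,K;\sigma)=P\big(\operatorname{dist}(\sigma Z,(r+K)\mathbb Z)\le r/2\big).$$

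**Theorem 2.1.** *Let $r$ be an integer with $1\le r\le K$.*

**(a)** *For every distribution $F$, every function $D$ and every $M\ge0$,*
$$P_{F,M}(V\le r)\le p_M(r). \tag{5}$$

**(b)** *Let $M,K,\ell,r$ depend on $N\to\infty$, with $M\to\infty$ and $k=o(N)$. Then, uniformly in $F$ and $D$,*
$$P_{F,M}(V\le r)\le\Psi(r,K;\sigma(M))+o(1).$$

**Remark.** The density of $T$ is a binomial probability. For $M\ge1$ and $k<N$, Stirling's bounds therefore give the explicit form
$$P_{F,M}(V\le r)\le\frac r{r+K}+\frac r{\sqrt{2\pi}}\Big(\frac1M+\frac1{N-k}\Big)^{1/2}.$$
Atoms in $F$ are allowed, and $D$ may be the estimator of [15].

**Remark.** It matters that a fixed *number* of values is removed. Under truncation at a threshold, the remaining values are, given their number, an iid sample from the law of $X$ conditioned to lie below the threshold. This holds however many values were removed, so there is no analogue of Eq. (5).

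## 3 Confidence Bounds

Put $p_M(\infty)=1$ and invert Eq. (5):
$$B=\sup\{M\ge0:\ p_M(V)>p\},\qquad\sup\emptyset=0. \tag{6}$$
The choice of $D$ affects the size of $B$ but not its validity. We now choose $D$ so that $B$ is small when $F$ has a regular tail.

Let $U(t)=F^{\leftarrow}(1-1/t)$. Consider the first-order condition
$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)}{a(t)}=\frac{x^\xi-1}{\xi},\qquad x>0, \tag{7}$$
where $a$ is a positive function, $\xi\le0$, and the limit is $\log x$ when $\xi=0$. If $F$ is in a max-domain of attraction with extreme value index $\gamma\in\mathbb R$, then Eq. (7) holds with $\xi=\min(\gamma,0)$ (Section 3.5 of [6]). Thus $\xi=0$ covers all regularly varying tails, as well as the exponential and lognormal distributions. We need no second-order condition.

For real $\xi$ and $x>0$, let
$$q_\xi(x)=\int_x^{x+1}s^{-\xi-1}\,ds\Big/\int_{x+1}^{x+2}s^{-\xi-1}\,ds .$$
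Under Eq. (7), if $d$ values are missing above $y_1\ge y_2\ge\cdots$, the ratio of $\log(y_1/y_{h+1})$ to $\log(y_{h+1}/y_{2h+1})$ should be near $q_\xi(d/h)$. This ratio is of the type introduced by Pickands [11].

Fix $\varepsilon\in(0,1/4)$. Call the lag $h$ *$\xi$-flat* if
$$(1+\xi)\Big\{\log\frac{y_1}{y_{h+1}}-q_\xi(\varepsilon^{-1}-1)\log\frac{y_{h+1}}{y_{2h+1}}\Big\}\le0,$$
and set
$$D^{\xi}(y_1,\dots,y_\ell)=\varepsilon^{-1}\max\{1\le h\le\lceil\varepsilon K\rceil:\ h\text{ is }\xi\text{-flat}\},\qquad\max\emptyset=0.$$
We use two versions.

- $D^0$ takes $\xi=0$ and $\ell=2\lceil\varepsilon K\rceil+1$.
- $D^*$ takes a longer window $\ell>2\lceil\varepsilon K\rceil+1$ and, with $\ell'=\lfloor\ell/4\rfloor$, replaces $\xi$ by the Pickands estimate
$$\hat\xi=\log_2\frac{\log(y_{\ell'}/y_{2\ell'})}{\log(y_{2\ell'}/y_{4\ell'})}.$$
We set $\hat\xi=0$ when this expression is undefined.

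Both versions are scale invariant.

**Theorem 3.1.** **(a)** *For every $D$, the statistic in Eq. (6) is a distribution-free upper bound.*

*Now let $N\to\infty$ and $k=o(N)$, and let $F$ satisfy Eq. (7). Assume either that $\xi=0$ and $D=D^0$, or that $\xi\ne-1$, $D=D^*$ and $K=o(\ell)$.*

**(b)** *If $r\to\infty$ and $r\le K$, then*
$$\min_{0\le m\le(1-2\varepsilon)r}P_{F,m}(V\le r)\to1.$$

**(c)** *Assume also that $K/\sqrt N\to\infty$. If $m\to\infty$ and $c>\{2z(1-2\varepsilon)\}^{-1}$, then*
$$\max_{0\le j\le m}P_{F,j}\big(\sigma(B)>cm\big)\to0.$$
*If the number of missing values is fixed, then $B=O_P(1)$.*

**Remark.** For $m\to\infty$ with $m=o(\sqrt N)$, part (c) gives
$$B\le(1+o_P(1))\frac{m^2}{4z^2(1-2\varepsilon)^2}.$$
It also shows that $B$ is finite with probability tending to one whenever $\limsup m/\sqrt N<2z(1-2\varepsilon)$.

## 4 Lower Bounds

### 4.1 Procedures Using the Whole Sample

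The square, the constant and the threshold in the last remark are optimal as $\varepsilon\downarrow0$. The obstruction is present at every distribution.

**Theorem 4.1.** *Let $F$ be any distribution on $(0,\infty)$, and for each $N$ let $B$ be any statistic satisfying Eq. (3).*

**(a)** *For all $M\ge0$ and $s\in[0,1]$,*
$$\sum_{j=0}^MP\big(\mathrm{Bin}(N+M,s)=N+j\big)\,P_{F,j}(B<M)\le p.$$

**(b)** *If $N\to\infty$, $m\to\infty$ and $0<c<1/(2z)$, then*
$$\liminf_{N\to\infty}\ \max_{0\le j\le m}P_{F,j}\big(\sigma(B)\ge\min(cm,\sqrt N)\big)\ge1-\frac p{2\Phi(1/(2c))-1}>0.$$

**(c)** *If $N\to\infty$, $m\to\infty$ and $\sigma(M)=o(m)$, then*
$$\frac1{m+1}\sum_{j=0}^mP_{F,j}(B<M)\le p+o(1).$$

**(d)** *If a statistic $\underline B$ satisfies $P_{G,0}(\underline B>0)\le p$ for all $G$, then $P_{F,m}(\underline B>0)\le p$ for every $m$.*

Part (c) shows that the square is not caused by a few exceptional values of $j$. On average, a value $M=o(m^2)$ is excluded no more often than by a rule that ignores the data. Part (d) shows that the *presence* of missing extremes cannot be established without assumptions, although by Theorem 3.1 their near absence can.

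**Remark.** Let $F_0$ have unbounded support. Every $G$ is the total variation limit, as $t\to\infty$, of the laws that equal $F_0$ on $(t,\infty)$ and are proportional to $G$ on $(0,t]$. Hence a bound that satisfies Eq. (3) for all laws eventually equal to $F_0$ satisfies it for all laws. Theorem 4.1 thus applies to every procedure with guaranteed coverage over the second-order class of [15], even when the first- and second-order parameters are known. Shorter intervals derived from limit theorems can be valid for each $F$ in that class, but not uniformly over it.

### 4.2 Procedures Using Part of the Hill Plot

In [15] the number of order statistics used is comparable to the number missing. In that regime a distribution can imitate a nearly complete Hill plot at many places, and the answer changes.

Call an event a *$k$-certificate* if it is determined by $H_N(1),\dots,H_N(k-1)$. This is the same as being determined by the ratios of $Y_1,\dots,Y_k$. A certificate should occur when at most $m$ values are missing from a heavy-tailed sample. It should be unlikely when $M$ or more are missing from any sample.

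**Theorem 4.2.** *Let $N,m,M\to\infty$, with $k=o(N)$ and $\liminf k/m>1$.*

**(a)** *Let $F$ be a Pareto distribution. If $A_N$ are $k$-certificates with $\min_{j\le m}P_{F,j}(A_N)\to1$, then*
$$\sup_GP_{G,M}(A_N)\ge\Psi(m,k;\sigma(M))-o(1).$$

**(b)** *For every $\eta>0$ there are $k$-certificates $A_N$ such that $\min_{j\le m}P_{F,j}(A_N)\to1$ for every $F$ satisfying Eq. (7) with $\xi=0$, and, for all large $N$,*
$$\sup_{M'\ge M}\ \sup_GP_{G,M'}(A_N)\le\Psi(m,k;\sigma(M))+\eta.$$

**Remark.** Take $m\sim\delta k_n$ and $k\sim\theta k_n$ with $\theta>\delta>0$. By Eq. (8) below, the optimal error probability is asymptotically at least $\delta/(\delta+\theta)$, however large $M$ is. It tends to this value when $\sigma(M)/k_n\to\infty$. An error probability of 5% therefore requires $\theta\ge19\delta$.

### 4.3 Uniform Example

The exception $\xi=-1$ in Theorem 3.1 cannot be removed for scale invariant bounds. Let $F$ be uniform on $(0,1)$. For every $m$, the ratios $Y_i/Y_1$, $i\ge2$, are distributed as the order statistics of $N-1$ uniform variables. A scale invariant $B$ satisfying Eq. (3) then has
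$$P_{F,0}(B<M)=P_{F,M}(B<M)\le p\quad\text{for all }M.$$
So $B=\infty$ with probability at least $1-p$, even when nothing is missing.

## 5 Applications

Wilks' tolerance limit [13] bounds the probability $\bar F(Y_1)$ of exceeding the largest observation, provided that $m$ is known. Theorem 3.1 removes this proviso. Let $\beta(M)$ be the $1-p'$ quantile of $\mathrm{Beta}(M+1,N)$, with $\beta(\infty)=1$. The variable $\bar F(Y_1)$ is stochastically at most $\mathrm{Beta}(m+1,N)$, and $\beta$ is increasing. Hence
$$P_{F,m}\big(\bar F(Y_1)\le\beta(B)\big)\ge1-p-p'\qquad\text{for all }F\text{ and }m.$$
For fixed $m$, under the conditions of Theorem 3.1(c), this limit is $O_P(1/N)$, the same order as when $m$ is known.

The two examples of [15] indicate the magnitudes involved. For the Google+ in-degrees, about 150 values are estimated to be missing, using 5000 order statistics. Then $m/(m+k)\approx0.03$, and $63.6\,m^2$ is about 2% of the 76 million nodes. For the 125 earthquakes, the threshold $0.125\sqrt N$ is below 2, far under the estimate of 15 to 20. These figures only substitute published estimates into asymptotic formulas for iid samples; we have not reanalyzed the data.

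## Appendix

We use three standard facts.

First, let $S_i$ be the partial sums of iid standard exponential variables. Then $W_i=S_i/S_{n+1}$, $1\le i\le n$, are uniform order statistics, and for any $F$ we may take $X_{(i)}=U(1/W_i)$.

Second, a standardized beta variable whose two parameters tend to infinity converges to $N(0,1)$ in total variation (Chapter 4 of [12]). If $M\to\infty$ and $k=o(N)$, then $\operatorname{Var}T\sim\sigma^2(M)$. Consequently $Q_M(r)=2\Phi(r/(2\sigma(M)))-1+o(1)$, uniformly in $r$.

Third, let $\varphi=\Phi'$. The wrapped density $\varphi_c(x)=\sum_{l\in\mathbb Z}\varphi(x+lc)$ is even and decreasing on $[0,c/2]$, by Jacobi's triple product formula. Unimodality of $\varphi$ gives $\varphi_c\le1/c+\varphi(0)$. Since $\Psi(r,K;\sigma)=\int_{-r/(2\sigma)}^{r/(2\sigma)}\varphi_{(r+K)/\sigma}$, we have
$$0\le\Psi-\frac r{r+K}\le\frac r\sigma,\qquad 0\le\Psi-\Big\{2\Phi\Big(\frac r{2\sigma}\Big)-1\Big\}\le P\Big(|Z|\ge\frac{r+K}{2\sigma}\Big). \tag{8}$$

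### A.1 Proof of Theorem 2.1

In a stationary sequence, a pattern that cannot recur soon is rare, as in Kac's recurrence theorem [9]. Order statistics are not stationary, so we replace stationarity by an exact identity.

Let $n=N+M$ and $\nu=n-k+1$. Consider the blocks $\mathbf W_i=(W_{i+1},\dots,W_{i+k})$, $0\le i<\nu$, of the *complete* sample. Let $I$ be the set of $i$ for which the statistic in Eq. (4), computed from $X_{(i+1)},\dots,X_{(i+k)}$, is at most $r$. There is a single measurable set $A$ with $I=\{i:\mathbf W_i\in A\}$, and $P_{F,M}(V\le r)=P(M\in I)$.

**Step 1: $I$ is sparse.** Let $i\in I$ and $r\le j\le K$. The value of $D$ on $X_{(i+j+1)},\dots,X_{(i+j+\ell)}$ is at least $j\ge r$, so $i+j\notin I$.

It follows that any $r+K$ consecutive integers contain at most $r$ elements of $I$; this is an elementary case of the problem of missing differences [5]. Indeed, let $i$ be the first such element. The others lie in the pairs $\{i+t,i+t+K\}$, $1\le t<r$, and each pair contains at most one.

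An interval of $L=u(r+K)+v$ integers, with $0\le v<r+K$, thus contains at most $\min\{L,\ ur+\min(v,r)\}$ elements of $I$. Since $\min(v,r)\le r(v+K)/(r+K)$, this number is at most
$$\psi(L)=\frac{rL+K\min(L,r)}{r+K}.$$
The function $\psi$ is concave on $[0,\infty)$.

**Step 2: an identity.** On $0<w_1<\dots<w_k<1$, the block $\mathbf W_i$ has density
$$f_i(\mathbf w)=\frac{n!}{i!\,(\nu-1-i)!}\,w_1^i(1-w_k)^{\nu-1-i}.$$
By the binomial theorem,
$$\frac{f_M(\mathbf w)}{\sum_if_i(\mathbf w)}=g\Big(\frac{\nu w_1}{w_1+1-w_k}\Big),\qquad g(t)=\binom{\nu-1}M\Big(\frac t\nu\Big)^M\Big(1-\frac t\nu\Big)^{\nu-1-M}.$$
The function $g$ on $(0,\nu)$ is the density of $T$, and it is unimodal. Put
$$T_i=\frac{\nu W_{i+1}}{W_{i+1}+1-W_{i+k}}.$$
Integrating $f_M$ over $A$ gives
$$P(M\in I)=E\sum_{i\in I}g(T_i)=\int g\,d\mu,\qquad\text{where }\ \mu(J)=E\,\#\{i\in I:T_i\in J\}. \tag{9}$$

The sequence $T_i$ is increasing, and $T_i/\nu\sim\mathrm{Beta}(i+1,\nu-i)$. The densities of $T_0,\dots,T_{\nu-1}$ therefore add up to $1$ on $(0,\nu)$. So $L_J=\#\{i:T_i\in J\}$ has mean $|J|$ for every Borel set $J\subset(0,\nu)$. In particular, $\mu$ has a density $f$ with $0\le f\le1$.

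**Step 3: proof of (a).** If $J$ is an interval, then $\{i:T_i\in J\}$ is an interval of integers. Step 1 and Jensen's inequality give
$$\mu(J)\le E\psi(L_J)\le\psi(|J|).$$
The sets $J_y=\{g>y\}$ are intervals, so by Eq. (9),
$$P(M\in I)=\int_0^\infty\mu(J_y)\,dy\le\frac r{r+K}\int_0^\infty|J_y|\,dy+\frac K{r+K}\int_0^\infty\min(|J_y|,r)\,dy.$$
The first integral on the right equals $1$. The second is the largest mass that $g$ gives to a set of measure at most $r$, which is $Q_M(r)$ by unimodality. This proves (a).

**Step 4: reduction of (b) to an extremal problem.** Take arbitrary sequences of distributions $F$ and functions $D$, and write $\sigma=\sigma(M)\to\infty$. By passing to subsequences, assume that $r/\sigma\to a$ and $(r+K)/\sigma\to c$ in $[0,\infty]$.

If $c=0$, then $Q_M(r)\to0$. If $c=\infty$ and $a<\infty$, then $p_M(r)\to2\Phi(a/2)-1$. If $a=\infty$, then $\Psi\to1$. In each case (b) follows from (a) and Eq. (8).

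Now let $0<c<\infty$. Write $T_i=\nu S_{i+1}/\Sigma_i$ with $\Sigma_i=S_{i+1}+S_{n+1}-S_{i+k}$. Fix $C>0$. The indices with $|i-M|\le C\sigma$ are admissible for large $N$, because $\sigma=o(\min(M,N-k))$. By the law of large numbers, uniformly over these indices,
$$S_{i+1}-S_{M+1}=i-M+o_P(\sigma),\qquad\Sigma_i-\Sigma_M=o_P(\sigma).$$
Also $\Sigma_M/\nu\to1$ in probability and $S_{M+1}\le\Sigma_M$. Hence $T_i-T_M=i-M+o_P(\sigma)$, uniformly.

Fix $x\in\mathbb R$ and let $J=[ET+\sigma x,\ ET+\sigma x+r+K]$. Since $T_M-ET=O_P(\sigma)$ and $T_i$ is increasing, we get $L_J=|J|+o_P(\sigma)$. As $EL_J=|J|$ and $L_J\ge0$, bounded convergence gives
$$E(L_J-|J|)_+=E(|J|-L_J)_+=o(\sigma).$$
Step 1 now yields $\mu(J)\le r+o(\sigma)$.

Along a further subsequence, $f(ET+\sigma\,\cdot)$ converges weak-$*$ in $L^\infty(\mathbb R)$ to a function $f_\infty$ satisfying
$$0\le f_\infty\le1,\qquad\int_x^{x+c}f_\infty\le a\quad\text{for all }x. \tag{10}$$
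The rescaled density $\sigma g(ET+\sigma\,\cdot)$ tends to $\varphi$ in $L^1$. Thus $P(M\in I)\to\int\varphi f_\infty$. Since $\Psi\to\int_{-a/2}^{a/2}\varphi_c$, it remains to show that Eq. (10) implies
$$\int\varphi f_\infty\le\int_{-a/2}^{a/2}\varphi_c. \tag{11}$$

**Step 5: the extremal problem.** Let $\lambda=\varphi_c(a/2)$ and
$$\Lambda(x)=\begin{cases}\sum_{l\ge0}\varphi(x-lc),&x<-c/2,\\[2pt] \lambda-\sum_{l\ge1}\varphi(x+lc),&x\ge-c/2.\end{cases}$$
Both branches are increasing, and the jump at $-c/2$ is $\lambda-\varphi_c(c/2)\ge0$. So $\Lambda$ is the distribution function of a measure of total mass $\lambda$. Checking the ranges $x<-c/2$, $-c/2\le x<c/2$ and $x\ge c/2$ gives
$$\varphi(x)=\{\Lambda(x)-\Lambda(x-c)\}+\{\varphi_c(x)-\lambda\}\mathbf 1_{[-c/2,c/2)}(x).$$

Integrate against $f_\infty$. By Fubini's theorem and Eq. (10), the first term contributes
$$\int\Lambda(dy)\int_y^{y+c}f_\infty\le a\lambda.$$
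On $[-c/2,c/2]$, the function $\varphi_c-\lambda$ is nonnegative for $|x|\le a/2$ and nonpositive elsewhere. The second term thus contributes at most $\int_{-a/2}^{a/2}(\varphi_c-\lambda)$. Adding the two bounds proves Eq. (11). ∎

### A.2 Proof of Theorem 3.1

**(a)** If $B<m$, then $p_m(V)\le p$. This is impossible if no $r\le K$ satisfies $p_m(r)\le p$. Otherwise it implies $V\le r^*$, where $r^*$ is the largest such $r$. By Eq. (5), this has probability at most $p_m(r^*)\le p$.

**(b)** The number $1/q_\xi(x)$ is the average of $(1+1/s)^{-\xi-1}$ over $[x,x+1]$ with respect to the fixed measure $s^{-\xi-1}ds$. Hence $q_\xi$ is strictly decreasing if $\xi>-1$ and strictly increasing if $\xi<-1$.

Take any sequence $m\le(1-2\varepsilon)r$ and put $n=N+m$. Let $v(x)=(x^{-\xi}-1)/\xi$, read as $-\log x$ for $\xi=0$. Below, $\simeq$ means that the distance between the two sides tends to zero in probability, uniformly over the stated range, in a metric for the compact space $[-\infty,\infty]$. We claim that, for each fixed $C$,
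$$\frac{\log X_{(i)}-\log U(n/h)}{a(n/h)}\simeq v(i/h),\qquad\varepsilon r\le h\le k,\quad1\le i\le Ch. \tag{12}$$

Fix a small $b>0$. By the strong law, $nW_i/i\to1$ uniformly over $i\ge b\varepsilon r$. The convergence in Eq. (7) is locally uniform because $U$ is monotone, and $n/k\to\infty$. This proves Eq. (12) for $i\ge bh$.

For $i<bh$, monotonicity bounds the left side below by $v(b)-o_P(1)$. When $\xi=0$ we have $v(0+)=\infty$, and no upper bound is needed. When $\xi<0$, the left side is at most
$$\frac{\log U(\infty)-\log U(n/h)}{a(n/h)},$$
which tends to $-1/\xi=v(0+)$ (Lemma 1.2.9 of [6]). Letting $b\downarrow0$ proves the claim.

Extend $q_\xi$ continuously to $x=0$, allowing the value $\infty$. Eq. (12) gives
$$\frac{\log(X_{(d+1)}/X_{(d+h+1)})}{\log(X_{(d+h+1)}/X_{(d+2h+1)})}\simeq q_\xi\Big(\frac{d+1}h\Big),\qquad\varepsilon r\le h\le k,\quad1\le d+1\le 2h/\varepsilon.$$
For $D^*$, also apply Eq. (12) with $h=\ell'$. Since $m+K=o(\ell')$, the estimates $\hat\xi$ used in $D_0,\dots,D_K$ all converge to $\xi$, uniformly in probability.

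Put $x=(m+j+1)/h$. By the strict monotonicity of $q_\xi$, the following holds with probability tending to one, simultaneously for $0\le j\le K$ and $\varepsilon r\le h\le\lceil\varepsilon K\rceil$. In the computation of $D_j$:

- the lag $h$ is not flat if $x\le\varepsilon^{-1}-3/2$;
- the lag $h$ is flat if $\varepsilon^{-1}-1/2\le x\le2/\varepsilon$.

For $j=0$ and every $h\ge\varepsilon r$, we have $x\le\varepsilon^{-1}-2+1/(\varepsilon r)$. For large $r$ no such lag is flat, so $D_0<r$.

For $r\le j\le K$, take $h=\lceil\varepsilon j\rceil$. For large $r$ we have $j/(\varepsilon j+1)\le x\le2/\varepsilon$, so this lag is flat and $D_j\ge h/\varepsilon\ge j$. Together these statements give $V\le r$.

**(c)** Since $\sigma(B)\le\sqrt N$, we may restrict attention to those $N$ with $cm<\sqrt N$. Let $r=\lceil m/(1-2\varepsilon)\rceil$, so that $r=o(K)$. Any sequence $M$ with $\sigma(M)>cm$ tends to infinity and satisfies
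$$p_M(r)\le\frac rK+Q_M(r)\le2\Phi\Big(\frac1{2c(1-2\varepsilon)}\Big)-1+o(1).$$
The constant on the right is smaller than $p$. Hence, for large $N$, we have $p_M(r)\le p$ for all $M$ with $\sigma(M)>cm$. As $p_M$ is nondecreasing, $V\le r$ implies $\sigma(B)\le cm$. The first assertion now follows from (b).

For a fixed number of missing values, apply this with $m\to\infty$ arbitrarily slowly. It follows that $\sigma(B)=O_P(1)$, and hence that $B=O_P(1)$. ∎

### A.3 Proof of Theorem 4.1

**(a)** Draw $N+M$ values from $F$. Independently multiply each by $t$ with probability $1-s$, and leave it unchanged otherwise. The result is an iid sample from $G_t=sF+(1-s)F(\cdot/t)$.

As $t\to\infty$, all multiplied values exceed all unchanged ones with probability tending to one. Suppose this happens and $N+j$ values are unchanged, where $0\le j\le M$. Removing the top $M$ then deletes the multiplied values and the $j$ largest unchanged ones. Therefore, for every event $A$,
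$$\sup_GP_{G,M}(A)\ge\sum_{j=0}^MP\big(\mathrm{Bin}(N+M,s)=N+j\big)P_{F,j}(A). \tag{13}$$
Take $A=\{B<M\}$.

**(b)** Suppose that $\sigma(M)\to\infty$ and $m'=O(\sigma(M))$, so that $m'=o(\min(M,N))$. For $s=(N+m'/2)/(N+M)$, the binomial variable has mean $N+m'/2$ and variance asymptotic to $\sigma^2(M)$. Eq. (13) and the central limit theorem give
$$\sup_GP_{G,M}(A)\ge\Big\{2\Phi\Big(\frac{m'}{2\sigma(M)}\Big)-1-o(1)\Big\}\min_{j\le m'}P_{F,j}(A). \tag{14}$$

If $cm<\sqrt N$, let $M$ be the least integer with $\sigma(M)\ge cm$. Then $\sigma(M)=cm+O(1)$. If $cm\ge\sqrt N$, choose $M$ so large that $\sigma(M)\ge\sqrt N-1$ and $P_{F,j}(M\le B<\infty)\le1/N$ for all $j\le m$.

In both cases, for $j\le m$, the event in (b) has probability at least $P_{F,j}(B\ge M)-1/N$. Moreover, $m'=\min(m,\lfloor\sigma(M)/c\rfloor)$ satisfies $m'/\sigma(M)\to1/c$. Apply Eq. (14) to $A=\{B<M\}$, for which the left side is at most $p$.

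**(c)** Replacing $M$ by $\max(M,m)$ enlarges the event and preserves $\sigma(M)=o(m)$. So assume $M\ge m$ and put $n=N+M$. Draw $s$ uniformly from $[N/n,(N+m)/n]$, and let $w_j$ be the resulting probability that $\mathrm{Bin}(n,s)=N+j$.

The beta integral gives
$$w_j\le\frac nm\cdot\frac1{n+1}\le\frac1m.$$
The conditional variance $ns(1-s)$ is at most $\sigma^2(M)+m=o(m^2)$. By Chebyshev's inequality, $\sum_{j=0}^mw_j\to1$. Averaging (a) over $s$ now yields
$$\frac1m\sum_{j=0}^mP_{F,j}(B<M)\le p+\sum_{j=0}^m\Big(\frac1m-w_j\Big)=p+o(1).$$

**(d)** Let $m\ge1$ and condition on $W_m=w$. The observations are then a complete ordered sample from the law of $U(1/W)$, where $W$ is uniform on $(w,1)$. So $P_{F,m}$ is a mixture of laws of the form $P_{G,0}$. ∎

### A.4 Proof of Theorem 4.2

**(a)** Put $n=N+M$, $\sigma=\sigma(M)$ and $d=m+k$. By passing to subsequences, assume that $d/\sigma$ either tends to infinity or stays bounded.

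In the first case, Eq. (8) gives $\Psi(m,k;\sigma)=2\Phi(m/(2\sigma))-1+o(1)$. Apply Eq. (14) with $m'=\min(m,\lfloor C\sigma\rfloor)$, and then let $C\to\infty$.

In the second case we repeat the Pareto tail periodically. Divide $(0,1)$ into finitely many cells by the points
$$s_l=(M-m/2+ld)/n,\qquad l\in\mathbb Z.$$
To generate one observation, draw a uniform variable. If it falls in $(s_l,s_{l+1}]$, return $t^{-l}X$, where $X\sim F$ is independent of it. Call this law $G_t$. As $t\to\infty$ with $n$ fixed, the sample is ordered by cells with probability tending to one.

Let $W_1<\dots<W_n$ be the ordered uniform variables, and define the disjoint events
$$E_l=\{W_{M-m}\le s_l<W_{M+1},\ \ W_{M+k}\le s_{l+1}\}.$$
They depend only on the cell counts. Suppose that $E_l$ occurs and the sample is ordered by cells. The top $k$ observations are then the order statistics of ranks $j+1,\dots,j+k$ within cell $l$, for some $j\le m$ determined by the counts.

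By Rényi's representation, the ratios of these Pareto order statistics have a law that depends neither on the scale nor on the size of the sample in the cell. Hence
$$\sup_GP_{G,M}(A_N)\ge P\Big(\bigcup_lE_l\Big)\min_{j\le m}P_{F,j}(A_N).$$

By the law of large numbers,
$$n(W_{M+1}-W_{M-m})=m+o_P(d),\qquad n(W_{M+k}-W_{M+1})=k+o_P(d).$$
Put $\Delta=nW_{M+1}-M$ and fix $\eta>0$. Outside an event of vanishing probability, $\bigcup_lE_l$ contains the event
$$\{0<\Delta+m/2-ld<m-\eta d\ \text{ for some }l\}.$$
Now $\Delta/\sigma\to N(0,1)$ in total variation, and the density of $\sigma Z$ modulo $d$ is at most $1/d+1/\sigma$. Therefore
$$P\Big(\bigcup_lE_l\Big)\ge\Psi(m,k;\sigma)-\eta(1+d/\sigma)-o(1).$$
Letting $\eta\downarrow0$ proves (a).

**(b)** We need two properties of $\Psi$.

First, $\Psi$ is nonincreasing in $\sigma$. Increasing $\sigma$ adds an independent normal shift, and the centered arc has the largest wrapped normal probability among its translates.

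Second, multiplying the first two arguments of $\Psi$ by factors $1+O(\varepsilon)$ changes it by $O(\varepsilon)$, uniformly in all three arguments. To see this, rescale so as to restore the original period. This changes the law of $Z$ by $O(\varepsilon)$ in total variation, and leaves the length of the arc multiplied by $1+O(\varepsilon)$. The probability of a centered arc is an increasing concave function of its length that vanishes at zero, so it also changes by $O(\varepsilon)$.

Now use $D^0$ with $r=\lceil m/(1-2\varepsilon)\rceil$, and let $K$ be the largest integer with $K+2\lceil\varepsilon K\rceil+1\le k$. Then $K\sim k/(1+2\varepsilon)$. Since $\liminf k/m>1$, we have $r\le K$ eventually if $\varepsilon$ is small.

The event $A_N=\{V\le r\}$ is a $k$-certificate, and Theorem 3.1(b) gives $\min_{j\le m}P_{F,j}(A_N)\to1$. Apply Theorem 2.1(b) along an arbitrary sequence $M'\ge M$. With the two properties above, this gives
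$$\sup_{M'\ge M}\sup_GP_{G,M'}(A_N)\le\Psi(r,K;\sigma(M))+o(1)\le\Psi(m,k;\sigma(M))+O(\varepsilon)+o(1).$$
Choosing $\varepsilon$ small completes the proof. ∎
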